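\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Opt}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Universality in Risk-Sensitive Stochastic Games]{Universality of Optimal Strategies in Discounted Risk-Sensitive Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which curves the optimal mixed actions of a finite discounted zero-sum risk-sensitive stochastic game can describe when the risk parameter $\gamma$ varies. For generic rewards they become pure as $\gamma\to\infty$. In general they need not converge, and their possible sets of accumulation points are exactly the non-empty compact connected sets. In fact one finite game, with one real parameter in its transition law, asymptotically reproduces every slowly varying curve. This holds even for strategies which are only $\gamma^{-1-\eta}$-optimal, and the exponent $1$ is sharp. Every uniformly continuous function of $\ln(1+\gamma)$ can be approximated uniformly on the whole half-line, and under polynomial tolerance the logarithm cannot be replaced by a faster scale. For rational data we characterize the accumulation sets and show that convergence is undecidable. The results settle a question left open by B\"auerle and Rieder.
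\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Risk-sensitive stochastic games, discounted reward, Shapley equation, large risk sensitivity, universality.}

\section{Introduction}

This paper is about the dependence of optimal play on the attitude towards risk. We study zero-sum stochastic games with finitely many states and actions in which the total discounted reward $R$ is evaluated by
$$\frac1\gamma\ln \Ex\, e^{\gamma R}.$$
This quantity tends to the mean of $R$ for $\gamma\to0$ and to its essential supremum for $\gamma\to\infty$. If the game and the initial state are fixed and $\gamma$ varies, the optimal mixed actions of the first stage trace a curve in a product of two simplices. Our question is which curves arise in this way.

The criterion goes back to \cite{hm72}. For discounted games, the value and optimal strategies were constructed by B\"auerle and Rieder \cite{br17}. In their Example 3.6 they plot the curve of a one-stage game and observe that it ends in pure strategies for $|\gamma|\to\infty$. They point to an analogous result for a special average reward model in \cite{bg14} and leave the discounted case open. For one player, small $|\gamma|$ is well understood: a single stationary policy is optimal on a one-sided neighbourhood of $0$ (see \cite{ja76} and, for a new proof and refinements, \cite{bps26}). For large $|\gamma|$ it is known that the criterion approaches a worst-case or best-case criterion (see e.g.\ \cite{cm99,bht25}), but this does not determine the strategies. The semialgebraic and o-minimal methods which exclude oscillations in other limits of finite games \cite{bk76,bgv15} do not apply, because the Shapley equation couples the parameters $\gamma$ and $\beta\gamma$, where $\beta$ is the discount factor. We know of no earlier work on the inverse problem posed above.

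We obtain the following answers.
\begin{itemize}
\item For rewards outside finitely many hyperplanes, the observation of \cite{br17} extends to the discounted game (Theorem \ref{theo:generic}).
\item One game with a real parameter reproduces every slowly varying curve up to $o(1)$. Hence compactness and connectedness are the only restrictions on the set of accumulation points (Theorem \ref{theo:universal}). This is not a matter of breaking ties. The optimal mixed actions are unique, and all strategies which lose at most $\gamma^{-1-\eta}$ follow the same curve, where $\eta>0$ can be prescribed. In contrast, every game has fixed stationary strategies which lose only $O(\gamma^{-1}\ln\gamma)$.
\item Every uniformly continuous function of $\ln(1+\gamma)$ is a uniform limit on $(0,\infty)$ of optimal curves (Theorem \ref{theo:uniform}). When a polynomially small loss is tolerated, the scales in this statement and in the previous one are best possible (Theorem \ref{theo:limits}).
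\item For rational data the accumulation sets are those of computable sequences with vanishing increments. Convergence is undecidable, even for deterministic transitions (Section \ref{sec:rational}).
\end{itemize}

Several of our tools are borrowed. The simulation of machines by piecewise affine maps is taken from \cite{kcg94,ss94}. From \cite{ss94} we also take the storage of a sequence in the digits of a real weight, and the observation that only linearly many digits matter in a given time. Value iteration was used in \cite{bknps19} to evaluate programs built from maxima, sums and differences. Lemma \ref{lem:steer} uses the approachability step of \cite{bl56}. The form of the results is inspired by lattice models whose Gibbs measures diverge at zero temperature \cite{ch10,gst23}. The difficulty specific to our problem is that the Shapley equation has no initial condition at our disposal, and that all real $\gamma$ must be controlled simultaneously. We let the exponential utility itself start a computation on a bounded interval of parameters. Homogeneity turns the computation into a train of separate pulses, and a matrix game reads off the direction of a sum of overlapping trains.

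Section \ref{sec:model} fixes the model. Section \ref{sec:generic} treats generic rewards and gives a five-state example without convergence. The main construction is in Section \ref{sec:universal}. Section \ref{sec:uniform} contains the uniform approximation and the impossibility results, and Section \ref{sec:rational} deals with rational data.

\section{Model Formulation}\label{sec:model}

A {\em game} consists of a finite state space $\mathbb E$, finite action sets $\mathbb A_x$ and $\mathbb B_x$, real rewards $r(x,a,b)$, transition probabilities $Q(y|x,a,b)$ and a discount factor $\beta\in(0,1)$. For randomized Markovian policies $\pi,\sigma$ and $\gamma>0$ put
$$R:=\sum_{n=0}^\infty\beta^n r(X_n,A_n,B_n),\qquad V_{\pi\sigma}(x,\gamma):=\Ex_x^{\pi\sigma}e^{\gamma R},\qquad \tilde V_{\pi\sigma}:=\frac1\gamma\ln V_{\pi\sigma}.$$
Player 1 maximizes and player 2 minimizes. Replacing $(\gamma,r)$ by $(-\gamma,-r)$ changes the sign of $\tilde V_{\pi\sigma}$. So all results carry over to $\gamma<0$ by exchanging the players.

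We use Theorem 4.1 of \cite{br17}, whose normalization $r\ge0$ is removed by adding a constant. It says that the game with payoff $V_{\pi\sigma}(x,\gamma)$ has a value $V(x,\gamma)$, which is continuous in $\gamma$ and equals the value of the matrix game
\begin{equation}\label{eq:shapley}
LV(x,\gamma,a,b):=e^{\gamma r(x,a,b)}\sum_{y}Q(y|x,a,b)\,V(y,\beta\gamma).
\end{equation}
Moreover, playing at stage $n$ a saddle point of \eqref{eq:shapley} for the parameter $\beta^n\gamma$ is optimal for every initial state. We extend $LV$ bilinearly to mixed actions $\mu,\nu$.

A policy is {\em $\delta$-optimal} at $(x,\gamma)$ if it guarantees $\tilde V:=\frac1\gamma\ln V$ up to $\delta$ for the payoff $\tilde V_{\pi\sigma}$. Let $\Opt_\delta(x,\gamma)$ be the set of pairs $(\mu,\nu)$ of mixed actions with which $\delta$-optimal policies of the two players begin. Let $\Omega(x)$ be the set of all limits of sequences $\xi_n\in\Opt_0(x,\gamma_n)$ with $\gamma_n\to\infty$.

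\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[a)] We have $(\mu,\nu)\in\Opt_\delta(x,\gamma)$ if and only if
$$\min_b LV(x,\gamma,\mu,b)\ge e^{-\gamma\delta}V(x,\gamma),\qquad \max_a LV(x,\gamma,a,\nu)\le e^{\gamma\delta}V(x,\gamma).$$
\item[b)] The set $\Omega(x)$ is non-empty, compact and connected.
\end{itemize}
\end{lemma}

\begin{proof}
a) After the first stage either player can switch to an optimal policy for the parameter $\beta\gamma$. Hence the best guarantee of a policy beginning with $\mu$ is $\min_bLV(x,\gamma,\mu,b)$, and likewise for player 2.

b) By a), the correspondence $\gamma\mapsto\Opt_0(x,\gamma)$ has a closed graph and non-empty convex values in a compact set. It therefore maps $[n,\infty)$ onto a connected set. The closures of these sets decrease to $\Omega(x)$.
\end{proof}

Fix $k\ge2$ and let $\Delta\subset\R^{2k}$ be the set of pairs of probability vectors on $\{1,\dots,k\}$. We write $\|\cdot\|$ for the maximum norm. From Section \ref{sec:universal} on, every game has a distinguished state $x_0$ with $\mathbb A_{x_0}=\mathbb B_{x_0}=\{1,\dots,k\}$. We say that the game {\em forces} a curve $\varphi:[1,\infty)\to\Delta$ {\em within $\varepsilon$ at order $C$} if
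$$\limsup_{\gamma\to\infty}\ \sup\big\{\|\xi-\varphi(\gamma)\|:\xi\in\Opt_{\gamma^{-C}}(x_0,\gamma)\big\}\le\varepsilon .$$

\section{Generic Game}\label{sec:generic}

For large $\gamma$, player 1 is content with events of small positive probability. To first order it is as if he moved after player 2 and chose the next state himself (compare \cite{cm99}). Accordingly, let $w$ be the unique solution of the contracting system
$$w(x)=\min_b\max_a W(x,a,b),\qquad W(x,a,b):=r(x,a,b)+\beta\max_{y:\,Q(y|x,a,b)>0}w(y),$$
and let $b^*(x)$ attain the minimum.

\begin{theorem}\label{theo:generic}
\begin{itemize}
\item[a)] For every game there is a constant $C$ such that $0\le w(x)-\tilde V(x,\gamma)\le C\gamma^{-1}\ln\gamma$ for all $x$ and $\gamma\ge2$. Uniform randomization for player 1 and the rule $b^*$ for player 2 are $C\gamma^{-1}\ln\gamma$-optimal stationary policies.
\item[b)] Fix all data except $r$. For $r$ outside a finite union of hyperplanes and for every $x$, the set $\Opt_0(x,\gamma)$ converges exponentially fast to a pair of pure actions as $\gamma\to\infty$.
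\end{itemize}
\end{theorem}

\begin{proof}
a) Put $D_n:=r(X_n,A_n,B_n)+\beta w(X_{n+1})-w(X_n)$. These variables are uniformly bounded and $R=w(x)+\sum_n\beta^nD_n$. Under $b^*$ we have $D_n\le0$ almost surely, so player 2 guarantees $w(x)$.

Let player 1 randomize uniformly. Given the past and $B_n$, the event $D_n\ge0$ has probability at least $\theta$, for a constant $\theta>0$. Hence $R\ge w(x)-C'\beta^n$ with probability at least $\theta^n$, and
$$\tilde V_{\pi\sigma}(x,\gamma)\ge w(x)-C'\beta^n-\frac n\gamma\ln\frac1\theta$$
for all $\sigma$. The choice $n=\lceil\ln\gamma/\ln(1/\beta)\rceil$ gives a).

b) Suppose that $W(x,a,b)=W(x,a',b')=w(x)$ with $(a,b)\ne(a',b')$. For each state $z$ choose $a_z,b_z,y_z$ with $w(z)=r(z,a_z,b_z)+\beta w(y_z)$, where $(a_x,b_x)=(a,b)$. These equations express $w$ as a linear function of $r$ which does not involve $r(x,a',b')$. For a suitable state $y'$ we have $r(x,a',b')=w(x)-\beta w(y')$, and this is a non-trivial linear equation for $r$. Only finitely many equations arise in this way.

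If $r$ satisfies none of them, then for each $x$ exactly one pair $(a^*,b^*)$ has $W=w(x)$. The other entries of $W$ in column $b^*$ are smaller than $w(x)$, and every other column contains a larger entry. By a),
$$M_{ab}:=LV(x,\gamma,a,b)=e^{\gamma W(x,a,b)+O(\ln\gamma)},\qquad V(x,\gamma)=e^{\gamma w(x)+O(\ln\gamma)}.$$
Let $(\mu,\nu)\in\Opt_0(x,\gamma)$. Since $\nu(b)M_{ab}\le V(x,\gamma)$ for all $a$, the weight $\nu(b)$ is exponentially small for $b\ne b^*$. Finally
$$\nu(b^*)M_{a^*b^*}\le V(x,\gamma)\le\mu(a^*)M_{a^*b^*}+\sum_{a\ne a^*}M_{ab^*}$$
shows that $1-\mu(a^*)$ is exponentially small.
\end{proof}

The excluded hyperplanes contain natural models, for instance those in which most rewards are zero.

\begin{example}
Let $q\in(0,1)$, $c_1=1$ and $c_2=c\in(\beta,1)$. There are two machines. Machine $i$ yields reward $0$ while it works, breaks down with probability $1-q$ per stage, and then yields $-(1-\beta)c_i$ for ever. The value of a working machine $i$ is $f(c_i\gamma)$, where
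$$f(s):=(1-q)\sum_{n\ge1}q^{n-1}e^{-\beta^ns}.$$
In a fifth state with reward $0$ both players name a machine. If they agree, this machine is started. Otherwise play moves to the broken machine 1. With $s=\beta\gamma$, the matrix \eqref{eq:shapley} has diagonal entries $f(s),f(cs)$, and its other entries equal $e^{-s}$, which is smaller. So the saddle point is unique, and both players use actions 1 and 2 in the ratio
$$\frac{f(cs)-e^{-s}}{f(s)-e^{-s}}=c^{-\alpha}\frac{\Phi(cs)}{\Phi(s)}+o(1),\qquad \Phi(s):=\sum_{n\in\mathbb Z}(\beta^ns)^\alpha e^{-\beta^ns},\quad\alpha:=\frac{\ln q}{\ln\beta}.$$
Here we used $s^\alpha f(s)=\frac{1-q}q\Phi(s)+o(1)$. The function $\Phi$ is positive and continuous with $\Phi(\beta s)=\Phi(s)$. If the ratio converged, then $\Phi(cs)/\Phi(s)$ would be constant, and equal to $1$ by comparison of maxima. But for $\tau=2\pi/\ln\beta$ the classical computation for harmonic sums (see \cite{fgd95}) gives
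$$\int_\beta^1\Phi(s)s^{i\tau-1}ds=\Gamma(\alpha+i\tau)\ne c^{-i\tau}\Gamma(\alpha+i\tau)=\int_\beta^1\Phi(cs)s^{i\tau-1}ds.$$
Thus the optimal mixed actions stay away from the pure ones and do not converge.
\end{example}

\section{Universal Game}\label{sec:universal}

We call $\Psi:\R^m\to\R^m$ {\em piecewise linear} if each component is a difference of two maxima of finitely many linear forms. Such a map is Lipschitz and positively homogeneous. For an interval $I=(\gamma',\gamma'')$ with $0\le\gamma'<\gamma''<\infty$ define
$$h_I(\gamma):=(1-e^{-\gamma})\max\big\{0,\min\{e^{-\gamma}-e^{-\gamma''},\,e^{-\gamma'}-e^{-\gamma}\}\big\},\qquad\gamma>0 .$$
This function is continuous, positive on $I$ and zero elsewhere. A {\em module} is a triple $(\Psi,z,I)$ with $m\ge 2k$ and $z\in[0,1]^m$. Its $n$-th {\em output} $y_n$, $n\ge0$, consists of the last $2k$ coordinates of $\Psi^n(z)$. All our constructions rest on the next theorem.

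\begin{theorem}\label{theo:sim}
Let $\Psi_1,\dots,\Psi_J$ be piecewise linear. There is a $\kappa\in(0,1)$, depending only on these maps and on $k$, with the following property. Let $\beta\in(0,1)$, $N\ge1$ and $\rho:=\beta^N$. Let $(\Psi_j,z_j,I_j)$ be modules with outputs $y_{j,n}$. Assume for each $j$ that $\Psi_j=0$ or that the intervals $\rho^{-n}I_j$, $n\ge0$, are pairwise disjoint. Put
\begin{equation}\label{eq:Y}
Y(\gamma):=\sum_{j=1}^J\sum_{n\ge0}\kappa^{n+2}\,h_{I_j}(\rho^{n+2}\gamma)\,y_{j,n}.
\end{equation}
Then there is a game with discount factor $\beta$ such that:
\begin{itemize}
\item[a)] The vectors $z_j$ enter only the transition probabilities, and they do so affinely.
\item[b)] If $Y(\gamma)$ has positive coordinates and is a multiple of a point $\xi(\gamma)\in\Delta$, then $\Opt_0(x_0,\gamma)=\{\xi(\gamma)\}$ and
\begin{equation}\label{eq:stable}
\|\xi-\xi(\gamma)\|\le\frac{e^{\gamma\delta}-1}{\min_iY_i(\gamma)}\qquad\mbox{for all }\xi\in\Opt_\delta(x_0,\gamma).
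\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
{\em States and rewards.} The set $\mathbb E_0$ of main states consists of $x_0$, of three absorbing states $o_0,o_1,o_2$, and of two states $i^+,i^-$ for each coordinate $i$ of each module. The reward in $o_l$ is $-l(1-\beta)$ and all other rewards are $0$. Thus $V\le1$ and $V(o_l,\gamma)=e^{-l\gamma}$.

Call a linear form $\ell(v)=\sum_y\ell_yv(y)$ on $\R^{\mathbb E_0}$ {\em balanced} if $\sum_y\ell_y=0$. For small $\kappa$ the numbers $|\mathbb E_0|^{-1}+\kappa\ell_y$ form a probability vector. To {\em play $\ell$} means to draw $y$ from this vector and to move to $y$ through a deterministic chain of $N-1$ auxiliary states. If a pair of actions plays $\ell$, its entry in \eqref{eq:shapley} is
\begin{equation}\label{eq:entry}
\bar V(\gamma)+\kappa\,\ell\big(V(\cdot,\rho\gamma)\big),\qquad\bar V(\gamma):=|\mathbb E_0|^{-1}\sum_{y\in\mathbb E_0}V(y,\rho\gamma).
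\end{equation}

{\em The modules.} Consider one module $(\Psi,z,I)$ with $I=(\gamma',\gamma'')$. The forms
\begin{align*}
Z_i(v)&:=v(i^+)-v(i^-),\\
F(v)&:=v(o_1)-v(o_2)-e^{-\gamma''}\big(v(o_0)-v(o_1)\big),\\
F'(v)&:=e^{-\gamma'}\big(v(o_0)-v(o_1)\big)-v(o_1)+v(o_2)
\end{align*}
are balanced. At $v=V(\cdot,\gamma)$ we have
$$\max\{F,F',F+F'\}-\max\{F,F'\}=\max\{0,\min\{F,F'\}\}=h_I(\gamma).$$
Write the $i$-th component of $\Psi$ as $\psi_i^+-\psi_i^-$ with maxima of linear forms $\psi_i^\pm$. Since $z_i\ge0$, each of
$$\psi_i^+(Z(v))+z_i\max\{F,F',F+F'\}(v),\qquad\psi_i^-(Z(v))+z_i\max\{F,F'\}(v)$$
expands into a maximum of finitely many balanced forms. In state $i^+$ player 1 chooses which form of the first expansion is played, and in $i^-$ which form of the second. Player 2 has a single action in these states. By \eqref{eq:entry}, the vector $U(\gamma):=Z(V(\cdot,\gamma))$ satisfies
\begin{equation}\label{eq:rec}
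U(\gamma)=\kappa\Psi\big(U(\rho\gamma)\big)+\kappa h_I(\rho\gamma)z .
\end{equation}
We claim that
\begin{equation}\label{eq:pulse}
U(\gamma)=\sum_{n\ge0}\kappa^{n+1}h_I(\rho^{n+1}\gamma)\Psi^n(z).
\end{equation}
For each $\gamma$ at most one term of the sum is non-zero. By homogeneity the sum therefore solves \eqref{eq:rec}. Take $\kappa$ so small that $\kappa\Psi$ has Lipschitz constant at most $\frac12$. The distance between the two sides of \eqref{eq:pulse} at $\gamma$ is then at most $2^{-n}$ times their distance at $\rho^n\gamma$. Both sides are bounded near $0$, so the claim follows.

{\em The state $x_0$.} Let $(P(v),P'(v))\in\R^k\times\R^k$ be the sum over all modules of the last $2k$ coordinates of $Z(v)$, and let $S(v):=\sum_aP_a(v)$. In $x_0$ the pair $(a,b)$ plays the balanced form
$$1_{\{a=b\}}S-P_b-P'_a .$$
This completes the game. The coefficients of all forms used are bounded independently of $\beta$, $N$, the $z_j$ and the $I_j$. So $\kappa$ can be chosen as stated, and a) is clear.

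By \eqref{eq:pulse}, the value of $\kappa(P,P')$ at $V(\cdot,\rho\gamma)$ is $Y(\gamma)$. Suppose that $Y(\gamma)=s\cdot(p,p')$ has positive coordinates and $(p,p')\in\Delta$. Then \eqref{eq:entry} gives
$$LV(x_0,\gamma,\mu,\nu)=\bar V(\gamma)-s\langle p,p'\rangle+s\langle\mu-p,\nu-p'\rangle .$$
Hence $(p,p')$ is a saddle point, and the first two terms add up to $V(x_0,\gamma)$. The coordinates of $u:=\mu-p$ sum to zero, so that $\max u-\min u\ge\|u\|$. Consequently
$$V(x_0,\gamma)-\min_\nu LV(x_0,\gamma,\mu,\nu)=s\sum_bp'_b(u_b-\min u)\ge\min_iY_i(\gamma)\,\|\mu-p\|.$$
In the same way $\max_\mu LV-V\ge\min_iY_i(\gamma)\|\nu-p'\|$. Lemma \ref{lem:basic} a) and $V\le1$ now give b).
\end{proof}

In our applications every non-zero output has positive coordinates and is a multiple of a point of $\Delta$, which we call its {\em direction}. Then part b) applies whenever $Y(\gamma)\ne0$, and $\xi(\gamma)$ is a convex combination of the directions of the non-zero terms in \eqref{eq:Y}.

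The next lemma supplies the maps. It is a version of standard constructions \cite{kcg94,ss94}.

\begin{lemma}\label{lem:glue}
\begin{itemize}
\item[a)] Let $K_1,\dots,K_s\subset\R^m$ be disjoint compact boxes and $g_1,\dots,g_s$ affine self-maps of $\R^m$. There is a piecewise linear $\Psi$ on $\R^{1+m}$ with $\Psi(1,u)=(1,g_j(u))$ for $u\in K_j$. For rational data it has rational coefficients and can be computed.
\item[b)] Let $\Sigma$ be a finite set of affine self-maps of $[0,1]^m$. There is a piecewise linear $\Psi$ on $\R^{2+m}$ with the following property. For every sequence $(f_n)_{n\ge0}$ in $\Sigma$ there is an $\omega\in[0,1]$ such that, for all $n$ and $u\in[0,1]^m$, the last $m$ coordinates of $\Psi^n(1,\omega,u)$ are $f_{n-1}\circ\dots\circ f_0(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The distance $d_j$ to $K_j$ in the maximum norm is a maximum of finitely many affine functions. Let $C$ exceed the maximum of $\|g_j-g_l\|$ on the boxes, divided by the least distance between two boxes. Then
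$$\max_j\big(g_{j,i}-Cd_j\big)=\max_j\Big(g_{j,i}+C\sum_{l\ne j}d_l\Big)-C\sum_ld_l$$
agrees on each $K_j$ with the $i$-th component $g_{j,i}$ of $g_j$. It is a difference of two maxima of affine functions. Multiply all constant terms by a new first coordinate, which $\Psi$ leaves unchanged.

b) Write $\Sigma=\{g_0,\dots,g_{s-1}\}$. Apply a) to the boxes $[\frac{2j}{2s},\frac{2j+1}{2s}]\times[0,1]^m$ and the maps $(\omega,u)\mapsto(2s\omega-2j,g_j(u))$. If $f_n=g_{j_n}$, take $\omega=\sum_{n\ge0}2j_n(2s)^{-n-1}$.
\end{proof}

We now need finitely many instructions which achieve unlimited accuracy. For $a,b\in\{1,\dots,k\}$ and $c\in\{1,2\}$ define on $\R\times\R^k\times\R^k$ the linear map
$$T_{abc}(D,P,P'):=\tfrac12\,\big(cD,\ P+De_a,\ P'+De_b\big),$$
where the $e_a$ are the unit vectors. It maps the unit cube into itself. Start from $D_0=1$ and $P_0=P_0'=(\frac1k,\dots,\frac1k)$, and apply such maps successively to obtain $(D_n,P_n,P'_n)$. Then $P_n$ and $P_n'$ have the same sum $S_n$, and all their coordinates are at least $2^{-n}/k$. Put $\xi_n:=(P_n,P'_n)/S_n\in\Delta$.

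\begin{lemma}\label{lem:steer}
Let $\varphi_n\in\Delta$ with $\varphi_{n+1}-\varphi_n\to0$. Then the maps $T_{a_nb_nc_n}$ can be chosen such that $\xi_n-\varphi_n\to0$.
\end{lemma}

\begin{proof}
Let $|\cdot|$ be the Euclidean norm, in which $\Delta$ has diameter $2$. Choose a non-increasing sequence $\theta_n\in(0,1]$ with
\begin{equation}\label{eq:theta}
\theta_n\to0,\qquad\sum_n\theta_n=\infty,\qquad|\varphi_{n+1}-\varphi_n|=o(\theta_n).
\end{equation}
With $u_n:=D_n/S_n$, $\lambda_n:=u_n/(1+u_n)$ and $v_n:=(e_{a_n},e_{b_n})$ we have
$$u_0=1,\qquad u_{n+1}=c_n\lambda_n,\qquad\xi_{n+1}=(1-\lambda_n)\xi_n+\lambda_nv_n.$$
Take $c_n=2$ if $\lambda_n<\theta_{n+1}$ and $c_n=1$ otherwise. Since $u\le2u/(1+u)\le1$ on $[0,1]$, induction gives $\theta_n\le u_n\le1$. Moreover $u_{n+1}\le\max\{u_n/(1+u_n),2\theta_{n+1}\}$, and passing to the upper limit shows $u_n\to0$. Thus $\theta_n/2\le\lambda_n\to0$.

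As $\varphi_n$ is a convex combination of the vertices of $\Delta$, we can choose the vertex $v_n$ such that $\langle\xi_n-\varphi_n,v_n-\varphi_n\rangle\le0$. For $E_n:=|\xi_n-\varphi_n|^2$ we get $|\xi_{n+1}-\varphi_n|^2\le(1-\lambda_n)E_n+4\lambda_n^2$, hence
$$E_{n+1}\le(1-\lambda_n)E_n+4\lambda_n^2+4|\varphi_{n+1}-\varphi_n|=(1-\lambda_n)E_n+o(\lambda_n).$$
Since $\sum_n\lambda_n=\infty$, it follows that $E_n\to0$.
\end{proof}

Call $\varphi:[1,\infty)\to\Delta$ {\em slowly varying} if $\sup_{1\le\lambda\le2}\|\varphi(\lambda\gamma)-\varphi(\gamma)\|\to0$ for $\gamma\to\infty$. We come to the main result.

\begin{theorem}\label{theo:universal}
Let $\beta\in(0,1)$ and $\eta>0$. There are games $G_\omega$, $\omega\in[0,1]$, with discount factor $\beta$, with common states, actions and rewards, and with transition probabilities affine in $\omega$, such that:
\begin{itemize}
\item[a)] For every slowly varying $\varphi$ there is an $\omega$ such that in $G_\omega$ the set $\Opt_0(x_0,\gamma)$ is a single point $\xi(\gamma)$ for all large $\gamma$, and $\xi(\gamma)-\varphi(\gamma)\to0$. Moreover, $G_\omega$ forces $\varphi$ within $0$ at order $1+\eta$.
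\item[b)] A set $K\subset\Delta$ equals $\Omega(x_0)$ for some game if and only if it is non-empty, compact and connected. Every such set occurs for one of the games in a).
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $\Psi$ be given by Lemma \ref{lem:glue} b) for the maps $T_{abc}$, and let $\kappa$ be given by Theorem \ref{theo:sim} for $\Psi_1=\Psi_2=\Psi$. Choose $N$ so large that $\rho=\beta^N$ satisfies $\rho^{\eta/2}\le\kappa/2$. Fix $0<\gamma_1<\gamma_2<\gamma_1/\rho$ and put $I_j:=(\gamma_j,\gamma_j/\rho)$. Let $G_\omega$ be the game for the two modules $(\Psi,z,I_j)$ with $z=(1,\omega,D_0,P_0,P_0')$.

The intervals $\rho^{-n}I_j$ are disjoint for fixed $j$, and together they cover $(\gamma_1,\infty)$. For large $\gamma$ the function
$$H(\gamma):=\sum_j\sum_{n\ge0}h_{I_j}(\rho^{n+2}\gamma)$$
is therefore positive, continuous and invariant under $\gamma\mapsto\gamma/\rho$. So it is bounded away from $0$ for large $\gamma$. Call $n$ {\em active} at $\gamma$ if it contributes to this sum. Active indices satisfy
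\begin{equation}\label{eq:active}
n=\frac{\ln\gamma}{\ln(1/\rho)}+O(1).
\end{equation}

Given $\varphi$, apply Lemma \ref{lem:steer} to $\varphi_n:=\varphi(\rho^{-n})$, and let $\omega$ encode the resulting sequence of maps. Both modules then have the outputs $(P_n,P'_n)$, with directions $\xi_n$. By Theorem \ref{theo:sim}, for large $\gamma$ the saddle point $\xi(\gamma)$ is unique and is a convex combination of the $\xi_n$ with $n$ active. For these $n$ we have $\xi_n-\varphi_n\to0$, and $\varphi_n-\varphi(\gamma)\to0$ by \eqref{eq:active}. Hence $\xi(\gamma)-\varphi(\gamma)\to0$.

The coordinates of $\kappa^n(P_n,P'_n)$ are at least $(\kappa/2)^n/k\ge\rho^{n\eta/2}/k$. Together with \eqref{eq:active} and the bound on $H$, this gives $\min_iY_i(\gamma)\ge c\gamma^{-\eta/2}$ for some $c>0$ and large $\gamma$. For $\delta=\gamma^{-1-\eta}$ the right-hand side of \eqref{eq:stable} is thus $O(\gamma^{-\eta/2})$.

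b) Necessity is Lemma \ref{lem:basic} b). Conversely, any two points of a connected set $K$ are joined by a finite chain in $K$ with steps at most $1/j$. For $j=1,2,\dots$ run through a finite $1/j$-net of $K$ along such chains. This yields a sequence $(\zeta_n)_{n\ge0}$ with vanishing increments whose set of accumulation points is $K$. Apply a) to $\varphi(\gamma):=\zeta_{\lfloor\ln\gamma\rfloor}$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] The exponent $1$ is sharp. If $C<1$, then by Theorem \ref{theo:generic} a) one fixed pair lies in $\Opt_{\gamma^{-C}}(x_0,\gamma)$ for all large $\gamma$. So no divergent curve is forced within $0$ at such an order.
\item[b)] The infinite horizon is essential. With a finite horizon the saddle points are definable in the real exponential field, as functions of $\gamma$. This structure is o-minimal \cite{wi96}, so a unique saddle point converges.
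\item[c)] Player 2 acts only in $x_0$, so there is a version for Markov decision processes. Take $N=1$ and one module with $I=(\beta^2,\beta)$. Let $x_0$ offer player 1 only the two forms $P_1$ and $P_2$. By Lemma \ref{lem:glue} b), applied to constant maps, we can prescribe for every $n\ge0$ which of the two actions is the only optimal one for $\beta^{-n}<\gamma<\beta^{-n-1}$. Writing differences of maxima as differences of minima gives the same for the risk-averse player. Hence the stability near $\gamma=0$ shown in \cite{ja76,bps26} has no counterpart at infinity.
\end{itemize}
\end{remark}

\section{Uniform Approximation and its Limits}\label{sec:uniform}

If a fixed error is allowed, the curve may keep moving at a constant speed in $\ln\gamma$, and all $\gamma>0$ can be covered.

\begin{theorem}\label{theo:uniform}
Let $\beta\in(0,1)$ and $\varepsilon>0$. Let $\varphi(\gamma)=g(\ln(1+\gamma))$ with a uniformly continuous $g:[0,\infty)\to\Delta$. There is a game with discount factor $\beta$ in which $\Opt_0(x_0,\gamma)$ is a single point $\xi(\gamma)$ for every $\gamma>0$, and
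$$\sup_{\gamma>0}\|\xi(\gamma)-\varphi(\gamma)\|\le\varepsilon .$$
This game forces $\varphi$ within $\varepsilon$ at some finite order.
\end{theorem}

\begin{proof}
Choose $\gamma_0>0$ and $\lambda\in(1,1/\beta]$ such that $\varphi$ oscillates by at most $\varepsilon/2$ on $J_0:=(0,2\gamma_0)$ and on every interval $(s,\lambda s)$. Cover $[\gamma_0,\gamma_0/\beta]$ by intervals $J_1,\dots,J_l$ of the latter form. Then $J_0$ and the intervals $\beta^{-n}J_j$ with $j\ge1$, $n\ge0$ cover $(0,\infty)$.

Let $\Sigma$ be a finite $\varepsilon/2$-net of $\Delta$ whose points have positive coordinates. For $j\ge1$ choose $y_{j,n}\in\Sigma$ within $\varepsilon$ of all values of $\varphi$ on $\beta^{-n}J_j$. Lemma \ref{lem:glue} b), applied to the constant maps with values in $\Sigma$, gives a module with these outputs and with interval $\beta^2J_j$. Add the module $(0,y_{0,0},\beta^2J_0)$, where $y_{0,0}\in\Sigma$ is within $\varepsilon$ of $\varphi$ on $J_0$.

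Apply Theorem \ref{theo:sim} with $N=1$. For each $\gamma>0$ the sum \eqref{eq:Y} has a non-zero term, and the directions of all non-zero terms are within $\varepsilon$ of $\varphi(\gamma)$. This proves the first assertion. As in the proof of Theorem \ref{theo:universal} we have $\min_iY_i(\gamma)\ge c\gamma^{-C}$ for large $\gamma$, now with $C=\ln\kappa/\ln\beta$. By \eqref{eq:stable} the order $C+2$ suffices.
\end{proof}

The logarithm appears because, under polynomial tolerance, only $O(\ln\Gamma)$ digits of the data matter for $\gamma\le\Gamma$. For $M\ge2$ let $\mathcal G_M$ be the class of games with at most $M$ states and actions in which $|r|\le M$, $\beta\le1-1/M$ and all non-zero transition probabilities are at least $1/M$.

\begin{lemma}\label{lem:count}
For each $M$ there is a number $d_M$ with the following property. For every $\Gamma\ge2$ there is a set of at most $\Gamma^{d_M}$ maps $\zeta:[1,\Gamma]\to\Delta$ such that for each game in $\mathcal G_M$ one of them satisfies $\zeta(\gamma)\in\Opt_{\gamma^{-M}}(x_0,\gamma)$ for all $\gamma\in[1,\Gamma]$.
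\end{lemma}

\begin{proof}
Take two games in $\mathcal G_M$ with the same states, actions and zeros of $Q$, whose data $r,Q,\beta$ differ by at most $\varepsilon\le1$. On each path their total rewards differ by $O(\varepsilon)$, with a constant depending only on $M$. The stages after the first $n$ contribute at most $M^2(1-1/M)^n$. Under fixed policies, the probabilities of a path of length $n$ differ by a factor of at most $(1+M\varepsilon)^n$. So for $\gamma\ge1$ the two payoffs $\tilde V_{\pi\sigma}$ differ by at most
$$O(\varepsilon)+2M^2(1-1/M)^n+nM\varepsilon\le C_M\sqrt\varepsilon,$$
where we chose $n=\lceil\varepsilon^{-1/2}\rceil$ and $C_M\ge1$. Hence optimal policies of one game are $2C_M\sqrt\varepsilon$-optimal in the other.

Define $\varepsilon$ by $2C_M\sqrt\varepsilon=\Gamma^{-M}$. Up to relabelling, $\mathcal G_M$ is a finite union of bounded finite-dimensional families with fixed states, actions and zeros. So it has an $\varepsilon$-net of size at most $\Gamma^{d_M}$. For each game of the net select $\zeta(\gamma)\in\Opt_0(x_0,\gamma)$.
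\end{proof}

\begin{theorem}\label{theo:limits}
\begin{itemize}
\item[a)] Let $\tau:[1,\infty)\to[0,\infty)$ be an increasing bijection with $\limsup_{\gamma\to\infty}\tau(\gamma)/\ln\gamma=\infty$. There is a Lipschitz map $g:[0,\infty)\to\Delta$ such that no game forces $g\circ\tau$ within any $\varepsilon<\frac12$ at any order.
\item[b)] There is a Lipschitz map $g:[0,\infty)\to\Delta$ such that no game forces $g\circ\ln$ within $0$ at any order.
\end{itemize}
\end{theorem}

\begin{proof}
In b) put $\tau=\ln$. Let $\gamma_j:=\tau^{-1}(j)$ and let $v\ne v'$ be vertices of $\Delta$, so that $\|v-v'\|=1$. Choose the points $g(j)$, $j=0,1,\dots$, independently at random and interpolate linearly. In a) they are uniform on $\{v,v'\}$, and we put $\varepsilon_M=p_M=\frac12$. In b) they are uniform on the segment $[v,v']$, and we put $\varepsilon_M=\frac14e^{-d_M}$ and $p_M=2\varepsilon_M$. In both cases $g(j)$ lies in a given open ball of radius $\varepsilon_M$ with probability at most $p_M$.

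Suppose that some game forces $g\circ\tau$ in the excluded way. Take $M$ larger than the order and such that the game lies in $\mathcal G_M$. Then for some $j_0$ the following event occurs: for all large $n$, one of the maps of Lemma \ref{lem:count} for $\Gamma=\gamma_n$ satisfies $\|\zeta(\gamma_j)-g(j)\|<\varepsilon_M$ for $j_0<j\le n$. This event has probability at most
$$\liminf_{n\to\infty}\ \gamma_n^{d_M}\,p_M^{\,n-j_0}.$$
In a) this is zero because $\liminf_n(\ln\gamma_n)/n=0$. In b) it is zero because $\gamma_n=e^n$. There are only countably many pairs $(M,j_0)$, so almost every $g$ has the required property.
\end{proof}

\begin{remark}
Theorem \ref{theo:limits} concerns forcing, that is, polynomially small losses. We do not know whether it remains true when only exact saddle points have to follow the curve.
\end{remark}

\section{Game with Rational Data}\label{sec:rational}

The parameter $\omega$ carries infinitely much information. We finally determine what remains without it. Call a game {\em rational} if $\beta=\frac12$ and $r,Q$ are rational, and {\em regular} if $\Opt_0(x_0,\gamma)$ is a single point for all large $\gamma$.

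\begin{theorem}\label{theo:rational}
For $K\subset\Delta$ the following are equivalent:
\begin{itemize}
\item[a)] $K=\Omega(x_0)$ for a regular rational game.
\item[b)] $K$ is the set of accumulation points of a computable sequence $(\zeta_j)_{j\ge1}$ of rational points of $\Delta$ with $\zeta_{j+1}-\zeta_j\to0$.
\end{itemize}
The game in a) can be chosen with deterministic transitions, and it can be computed from a program for $(\zeta_j)$.
\end{theorem}

\begin{proof}
Assume a). For large $j$, the graph of the continuous curve $\xi$ over $[j,j+1]$ is the zero set of
$$(\gamma,\mu,\nu)\mapsto\max_aLV(x_0,\gamma,a,\nu)-\min_bLV(x_0,\gamma,\mu,b)$$
on $[j,j+1]\times\Delta$. This function can be computed to any accuracy by truncating the horizon. As $R$ is bounded, it has a computable Lipschitz constant. On finer and finer grids, and with increasing accuracy, discard the cells on which it is thereby certified to be positive. The remaining cells contain the graph and shrink to it. Stop when, over each grid interval, their projection to $\Delta$ has diameter less than $1/j$. List one rational point from each of these projections, in order. Concatenating the lists over $j$ gives b).

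Assume b). Let $(\varphi_n)$ pass from $\zeta_j$ to $\zeta_{j+1}$ in $j^2$ equal steps, and put $\theta_n=1/j$ during these steps. Then \eqref{eq:theta} holds and $(\varphi_n)$ has the accumulation set $K$. The choices in the proof of Lemma \ref{lem:steer} only compare rational numbers. So they give a computable sequence of maps $T_{a_nb_nc_n}$ for which $(\xi_n)$ has vanishing increments and the accumulation set $K$.

Every computable sequence over a finite alphabet is printed by a counter machine, which can be obtained effectively from a program (see \cite{mi67}). Such a machine has finitely many counters $m_1,\dots,m_s$ and finitely many labelled instructions. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or prints a letter. It then jumps to a label, which may depend on the test. Represent the labels by distinct rationals $l\in[0,1]$, and use the coordinates
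$$(l,\,2^{-m_1},\dots,2^{-m_s},\,D,P,P').$$
When the letter $(a,b,c)$ is printed, apply $T_{abc}$ to $(D,P,P')$. In all other steps leave these coordinates unchanged. One step is then a rational affine map on each of the disjoint boxes
$$\{l\}\times C_1\times\dots\times C_s\times[0,1]^{2k+1},\qquad C_i\in\big\{[0,\tfrac12],\{1\}\big\}.$$
Lemma \ref{lem:glue} a) gives a map $\Psi$ and a rational starting vector whose output directions are $\xi_0,\xi_1,\dots$, each repeated finitely often.

Use two modules as in the proof of Theorem \ref{theo:universal}, with $\beta=\frac12$, $N=2$, $\gamma_1=\ln2$, $\gamma_2=\ln3$ and a rational $\kappa$. The numbers $e^{-\gamma_j}$ and $e^{-4\gamma_j}$ are rational, so the game is rational. It is regular, and $\xi(\gamma)$ is a convex combination of output directions whose indices satisfy \eqref{eq:active}. Since the increments vanish, $\Omega(x_0)=K$. All steps are effective.

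It remains to remove the chance moves. Since $N=2$, each of them is followed by one idle stage. Write its distribution as the uniform distribution on a list $y_0,\dots,y_{m-1}$ of main states, with repetitions. Move instead deterministically to a new state with reward $0$, in which the players name $a,b\in\{0,\dots,m-1\}$ and play proceeds to $y_{(a+b)\bmod m}$. All rows and columns of the matrix \eqref{eq:shapley} in this state have the same mean, which is therefore its value. So \eqref{eq:entry} still holds, and the proof of Theorem \ref{theo:sim} is unchanged.
\end{proof}

\begin{corollary}
Consider regular rational games with deterministic transitions.
\begin{itemize}
\item[a)] The possible values of $\lim_{\gamma\to\infty}\xi(\gamma)$ are exactly the limits of convergent computable sequences of rational points of $\Delta$. In particular the limit need not be computable.
\item[b)] No algorithm decides whether $\xi(\gamma)$ converges. Given that it converges, no algorithm decides whether the limit is a pair of pure actions.
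\end{itemize}
\end{corollary}

\begin{proof}
Part a) is the case of a one-point set $K$. A non-computable coordinate is obtained from $\sum_{n\in A}2^{-n}$, where $A\subset\{1,2,\dots\}$ is enumerable but undecidable.

For b), fix a divergent computable sequence of rational points of $\Delta$ with vanishing increments. Given a Turing machine, let $\zeta_j$ follow this sequence as long as the machine has not halted within $j$ steps, and keep it constant afterwards. In the resulting game $\xi(\gamma)$ converges if and only if the machine halts. For the second statement let $\zeta_j$ be a vertex of $\Delta$ until the machine halts, and the centre of $\Delta$ afterwards.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bknps19} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi, On the complexity of value iteration. {\em Proceedings of ICALP} (2019).

\bibitem{bg14} A. Basu and M. K. Ghosh, Zero-sum risk-sensitive stochastic games on a countable state space. {\em Stochastic Process. Appl.} 124 (2014), 961--983.

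\bibitem{bps26} N. B\"auerle, M. Pitera and \L. Stettner, Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998 (2026).

\bibitem{br17} N. B\"auerle and U. Rieder, Zero-sum risk-sensitive stochastic games. {\em Stochastic Process. Appl.} 127 (2017), 622--642. Numbering as in arXiv:1604.01896.

\bibitem{bk76} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games. {\em Math. Oper. Res.} 1 (1976), 197--208.

\bibitem{bl56} D. Blackwell, An analog of the minimax theorem for vector payoffs. {\em Pacific J. Math.} 6 (1956), 1--8.

\bibitem{bgv15} J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games. {\em Math. Oper. Res.} 40 (2015), 171--191.

\bibitem{bht25} L. Brice, T. Henzinger and K. S. Thejaswini, Finding equilibria: simpler for pessimists, simplest for optimists. arXiv:2502.05316 (2025).

\bibitem{ch10} J.-R. Chazottes and M. Hochman, On the zero-temperature limit of Gibbs states. {\em Comm. Math. Phys.} 297 (2010), 265--281.

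\bibitem{cm99} S. P. Coraluppi and S. I. Marcus, Risk-sensitive and minimax control of discrete-time, finite-state Markov decision processes. {\em Automatica} 35 (1999), 301--309.

\bibitem{fgd95} P. Flajolet, X. Gourdon and P. Dumas, Mellin transforms and asymptotics: harmonic sums. {\em Theoret. Comput. Sci.} 144 (1995), 3--58.

\bibitem{gst23} L. Gayral, M. Sablik and S. Taati, Characterisation of the set of ground states of uniformly chaotic finite-range lattice models. Preprint (2023).

\bibitem{hm72} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes. {\em Management Sci.} 18 (1972), 356--369.

\bibitem{ja76} S. C. Jaquette, A utility criterion for Markov decision processes. {\em Management Sci.} 23 (1976), 43--49.

\bibitem{kcg94} P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems. {\em Theoret. Comput. Sci.} 132 (1994), 113--128.

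\bibitem{mi67} M. Minsky, {\em Computation: Finite and Infinite Machines.} Prentice-Hall, 1967.

\bibitem{ss94} H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks. {\em Theoret. Comput. Sci.} 131 (1994), 331--360.

\bibitem{wi96} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\em J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\end{thebibliography}

\end{document}
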